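\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\myskew}{skew}
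\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{A sharp order barrier for methods landing on\\ the Stiefel manifold $\St(p,n)$, $p\ge 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Landing methods optimize over the Stiefel manifold $\St(p,n)$ without retractions, by adding a tangent and a normal component computed at the same point. With second derivatives they converge quadratically, as feasible methods do. We show that this agreement ends at order two. Let $p\ge3$ and $m\ge2$, and consider nondegenerate minimizers of objectives with a Lipschitz $m$-th derivative. For landing methods that evaluate derivatives up to order $m$ at their iterates only, the best worst-case R-order is exactly $(1+\sqrt{1+4m})/2$. Feasible and alternating methods reach order $m$ with the same oracle. Thus cubic landing takes six derivatives instead of three. The lower bound allows memory, randomization, any tangent component, and any step size. The normal component may combine a term $Xh(X^\top X)$, for any polynomial $h$, with one arbitrary direction fixed before the current evaluation. The bound is attained with unit steps and the order-$r$ Newton--Schulz normal component when $r(r+1)\ge m$. For smaller $r$ and unit steps, parity matters: an even $r$ gives exactly order $r+1$, whereas for $n\ge2p$ every odd $r$, including $r=1$, still attains the bound.
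\end{abstract}

\section{Introduction}
We study how fast an infeasible iteration can solve
\begin{equation}\label{eq:problem}
\min\ f(X)\quad\text{s.\,t.}\quad X\in\St(p,n):=\{X\in\R^{n\times p}: X^\top X=I_p\},
\end{equation}
where $p\le n$ and $f$ is $m\ge2$ times continuously differentiable. The iterations of interest are the \emph{landing} methods
\begin{equation}\label{eq:landing}
X_{k+1}=X_k+\eta_k\bigl(T_k+N(X_k)\bigr).
\end{equation}
Here $T_k$ is tangent to the level set of $X\mapsto X^\top X$ through $X_k$, called the layered manifold, and carries the information about $f$. The normal component $N(X_k)$ pulls the iterate toward $\St(p,n)$.

\subsection{Related work and motivation}
Landing originates with Ablin and Peyr\'e~\cite{AP}, and its Stiefel version and geometry are developed in~\cite{AVGA,GVAA}. These methods are of first order. Quadratic convergence was obtained by Goyens and Feppon~\cite{GF}, through a link with sequential quadratic programming (SQP), and by Xiong, Gao, and Absil~\cite{XGA}, whose work is the starting point of this paper. Their second-order landing (SOL) method takes $N=N_1$, the order-$1$ Newton--Schulz (NS) update, and computes $T_k$ from a Newton equation that accounts for $N_1$. They also show that the order-$r$ update $N_r$ is a valid normal component and that, on its own, it reduces infeasibility with order $r+1$. We are not aware of a landing method on $\St(p,n)$ with a proven order above two.

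Alternating schemes~\cite{LXY,SH} use the same ingredients, but apply the NS update after the tangent step. Feasible methods with derivatives of any order are analyzed by Gutman and Lobo~\cite{GL}, from the viewpoint of global complexity.

Limits on the order of an iteration in terms of the data that it reads are classical; see Traub~\cite{Traub}, Brent, Winograd, and Wolfe~\cite{BWW}, and Wo\'zniakowski~\cite{Woz}. For strongly convex minimization, lower bounds with a $\log\log(1/\epsilon)$ term are proved in~\cite{ASS,KS}. Such bounds concern the oracle and do not distinguish~\eqref{eq:landing} from a feasible method. It is also well known that a tangent step creates infeasibility of second order, which underlies the Maratos effect~\cite{NW}. This fact concerns a single step and, as we shall see, does not limit the R-order to two.

Since normal components of every order are available, one may expect that $m$ derivatives and a large enough $r$ give a landing method of order $m$. We determine how far the result of~\cite{XGA} can in fact be improved.

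\subsection{Contributions}
Let $3\le p\le n$, and let
\begin{equation}\label{eq:rho}
\rho_m:=\frac{1+\sqrt{1+4m}}{2},\qquad\text{so that}\qquad \rho_m^2=\rho_m+m .
\end{equation}
All orders below are worst-case local R-orders, over nondegenerate minimizers of objectives with a Lipschitz $m$-th derivative, for methods that evaluate $f,\dots,\D^mf$ at their iterates only.

Our main result, Theorem~\ref{thm:lower}, is that no landing method has order above $\rho_m$. The class of methods, given in Definition~\ref{def:method}, contains~\eqref{eq:landing} for every choice of $T_k$ and $\eta_k$ and every measurable map $N$ that does not depend on $f$. It also contains adaptively chosen NS updates and basic SQP steps, and it allows memory and randomization. Theorem~\ref{thm:upper} shows that the bound is attained. By contrast, feasible and alternating methods reach order $m$ (Proposition~\ref{prop:alternating}):
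\begin{center}
\begin{tabular}{l|cccccc}
number of derivatives $m$ & 2 & 3 & 4 & 5 & 6 & 12\\ \hline
feasible or alternating & 2 & 3 & 4 & 5 & 6 & 12\\
landing & 2 & 2.30 & 2.56 & 2.79 & 3 & 4
\end{tabular}
\end{center}
Hence SOL is optimal for $m=2$, and for every $m\ge3$ landing loses order.

The mechanism is a delay. Write $e_k$ for the error of $X_k$. The point $X_{k+1}$ lies in a subspace that is fixed before $f$ is evaluated at $X_k$. At that time the minimizer is known only to accuracy $e_{k-1}^m$. The subspace is tilted against $\St(p,n)$ by an angle of about $e_k$, so it misses the minimizer by about $e_ke_{k-1}^m$. This leads to~\eqref{eq:rho}. Errors that merely rescale the minimizer cause no tilt, and the proof therefore measures errors modulo scaling.

We also determine which NS update is needed when $\eta_k=1$ (Corollary~\ref{cor:optimal}). Any $r$ with $r(r+1)\ge m$ suffices. For even $r$, the optimal order is $\min\{\rho_m,r+1\}$. For odd $r$ and $n\ge2p$, it is $\rho_m$, because a deliberate tangential offset can cancel the NS error. In particular, for $m\ge7$ and $n\ge 2p$, the update $N_1$ supports a strictly higher order than $N_2$.

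\subsection{Notation}
We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Frobenius inner product and norm, and $\norm{\cdot}_2$ for the spectral norm. Distances and orthogonality are Euclidean, and multilinear maps carry the induced norm. The symmetric and skew-symmetric parts of a square matrix are $\sym(\cdot)$ and $\myskew(\cdot)$. For any $X\in\R^{n\times p}$, let
\[
\T_X:=\{\xi\in\R^{n\times p}:\sym(X^\top\xi)=0\},
\]
which is the tangent space of the layered manifold when $X$ has full rank. The span of $X$ is $\R X$. The letters $c$ and $C$ denote positive constants that may change from line to line. In the lower bounds they depend only on $n,p,m,r$. In the upper bounds they may also depend on $f$ and its minimizer. The same applies to $O(\cdot)$.

\subsection{Organization}
Section~\ref{sec:landing} defines the class of methods. Section~\ref{sec:normal} establishes two limitations of the normal component, and Section~\ref{sec:tangent} builds a higher-order tangent component. Section~\ref{sec:order} proves the matching upper and lower bounds. Section~\ref{sec:conclusion} lists the cases that remain open.

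\section{Landing methods}\label{sec:landing}
We work with the following class of problems.

\begin{assumption}\label{asm}
The function $f:\R^{n\times p}\to\R$ is $m\ge2$ times continuously differentiable. The point $X_\star$ is a local minimizer of~\eqref{eq:problem} with positive definite Riemannian Hessian, and $\D^mf$ is Lipschitz continuous near $X_\star$.
\end{assumption}

Let $q_r$ be the Taylor polynomial of degree $r\ge1$ of $(1+t)^{-1/2}$ at $0$. The order-$r$ NS update~\cite{Kov,BB,XGA} is
\[
N_r(X):=X\bigl(q_r(X^\top X-I_p)-I_p\bigr).
\]
The unit-step SOL iteration is $X\mapsto X-\cA(X)^{-1}[\Lambda_1(X)]$, where
\begin{align*}
\Lambda_1(X)&:=2\myskew(\nabla f(X)X^\top)X+\tfrac12X(X^\top X-I_p),\\
\cA(X)[V]&:=2\myskew\bigl(\nabla^2f(X)[V]X^\top+\nabla f(X)V^\top\bigr)X+X(X^\top X)^{-1}\sym(X^\top V).
\end{align*}
Its step belongs to $N_1(X)+\T_X$. Our upper bounds use the following facts from \cite[Cor.~5.6, Lem.~5.7, Prop.~5.9, and the proof of Thm.~5.10]{XGA}.

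\begin{proposition}[\cite{XGA}]\label{prop:XGA}
Under Assumption~\ref{asm}, $\Lambda_1(X_\star)=0$ and $\D\Lambda_1(X_\star)$ is invertible. Near $X_\star$, the map $\D\Lambda_1$ is Lipschitz continuous and $\norm{\cA(X)-\D\Lambda_1(X)}=O(\norm{X-X_\star})$.
\end{proposition}

The lower bound holds for a class wider than~\eqref{eq:landing}. For $X,B\in\R^{n\times p}$, define the linear subspace
\begin{equation}\label{eq:L}
\cL(X,B):=\{T+Xh(X^\top X)+\eta B:\ T\in\T_X,\ h\text{ a real polynomial},\ \eta\in\R\}.
\end{equation}

\begin{definition}[landing method of degree $m$]\label{def:method}
Starting from a given $X_0\in\R^{n\times p}$, such a method does the following for $k=0,1,\dots$:
\begin{enumerate}
\item it chooses a matrix $B_k\in\R^{n\times p}$;
\item it receives $f(X_k),\D f(X_k),\dots,\D^mf(X_k)$;
\item it chooses $X_{k+1}\in\cL(X_k,B_k)$.
\end{enumerate}
Each choice is a Borel function of $X_0$, of all the data received so far, and of a random seed independent of $f$.
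\end{definition}

Taking $B_k=N(X_k)$ and $h=1$ gives~\eqref{eq:landing}. The polynomial $h$ may depend on the newest derivatives, so penalty parameters and NS orders can be selected adaptively. If $X_k$ has full rank, every matrix function of $X_k^\top X_k$ is a polynomial in it. The class therefore contains the exact polar correction $X_k(X_k^\top X_k)^{-1/2}-X_k$ as a normal component. For the same reason it contains all multiples of steps $V$ that satisfy the linearized constraint $2\sym(X_k^\top V)=I_p-X_k^\top X_k$, as in basic SQP. In these examples $B_k$ remains free, for instance for a momentum term. The definition excludes a correction computed after the tangent step, and it excludes evaluations of $f$ away from the iterates.

Throughout, $e_k:=\norm{X_k-X_\star}$. A sequence converges with \emph{R-order at least} $\rho>1$ if $e_k\to0$ and $\liminf_k(\log(1/e_k))^{1/k}\ge\rho$; cf.~\cite{OR}. A method \emph{attains order} $\rho$ if, for every pair $(f,X_\star)$ satisfying Assumption~\ref{asm}, this holds almost surely for every $X_0$ in some neighborhood of $X_\star$. The \emph{optimal order} of a class of methods is the supremum of the orders that its members attain.

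\section{The normal component}\label{sec:normal}
This section contains two geometric facts, neither of which involves the objective.

\subsection{Tilt of the reachable subspace}
For a linear subspace $\cL\subset\R^{n\times p}$ and $U\in\St(p,n)$, define the \emph{tilt}
\[
\theta(\cL,U):=\max\{\dist(\xi,\cL):\xi\in\T_U,\ \norm{\xi}=1\}.
\]
The normal directions in~\eqref{eq:L} enlarge $\T_X$ by up to $p+1$ dimensions. The next result shows that they cannot remove its tilt.

\begin{proposition}[tilt bound]\label{prop:tilt}
Let $3\le p\le n$. There are $c>0$ and $\bar s\in(0,1]$ such that, for all $U\in\St(p,n)$ and $X,B\in\R^{n\times p}$ with $s:=\dist(U,\R X)\le\bar s$,
\[
\theta(\cL(X,B),U)\ge c\,s .
\]
\end{proposition}

\begin{proof}
\emph{Normalization.} Since $s\le1<\norm{U}$, the orthogonal projection of $U$ onto $\R X$ is a nonzero multiple of $X$. Replacing $X$ by this multiple does not change $\cL(X,B)$. Then $\Delta:=X-U$ satisfies $\norm{\Delta}=s$ and $\ip{\Delta}{U}=-s^2$. The claim is invariant under multiplying $U,X,B$ on the left and right by orthogonal matrices. We may thus assume that $X^\top X$ is diagonal and that
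\[
U=\begin{bmatrix}I_p\\0\end{bmatrix},\qquad \Delta=\begin{bmatrix}H+\Omega\\K\end{bmatrix},
\]
with $H$ symmetric and $\Omega$ skew-symmetric. The block $K$ is absent if $n=p$. As $X^\top X=I_p+2H+\Delta^\top\Delta$, the off-diagonal entries of $H$ are $O(s^2)$. Moreover, $\tr H=-s^2$. Hence $H=\Sigma+O(s^2)$ for a traceless diagonal matrix $\Sigma=\mathrm{diag}(d_1,\dots,d_p)$.

Let $\mathcal S_0$ be the space of symmetric $p\times p$ matrices with zero diagonal. For $S\in\mathcal S_0$, $T\in\T_X$, and any polynomial $h$,
\begin{equation}\label{eq:perp}
\ip{XS}{T}=\ip{S}{\sym(X^\top T)}=0,\qquad \ip{XS}{Xh(X^\top X)}=\ip{S}{X^\top Xh(X^\top X)}=0 .
\end{equation}
The orthogonal projection of $XS=US+\Delta S$ onto $\T_U$ equals $\Phi(S)+O(s^2\norm{S})$, where
\[
\Phi(S):=\begin{bmatrix}\myskew((\Sigma+\Omega)S)\\ KS\end{bmatrix}.
\]

\emph{The map $\Phi$ has rank at least two on $\mathcal S_0$ whenever $(\Sigma,\Omega,K)\neq0$.} If $K\ne0$, select a row $v$ of $K$ and three indices on which $v$ is not identically zero. If $K=0$, select three indices on which the principal submatrix of $\Sigma+\Omega$ is not a multiple of $I_3$. This is possible because $\Sigma$ is traceless. Label the indices $1,2,3$, and let $S$ be supported on them, with $(S_{23},S_{13},S_{12})=(x,y,z)$. Consider the first three entries of $vS$, and the entries $(2,3)$, $(3,1)$, $(1,2)$ of
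\[
2\myskew((\Sigma+\Omega)S)=\Sigma S-S\Sigma+\Omega S+S\Omega .
\]
They are obtained from $(x,y,z)^\top$ through the respective matrices
\[
\begin{bmatrix}0&v_3&v_2\\ v_3&0&v_1\\ v_2&v_1&0\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}d_2-d_3&\Omega_{21}&\Omega_{13}\\ \Omega_{21}&d_3-d_1&\Omega_{32}\\ \Omega_{13}&\Omega_{32}&d_1-d_2\end{bmatrix}.
\]
In each case the relevant matrix is nonzero, symmetric, and traceless. Its rank is therefore at least two.

\emph{Conclusion.} The second largest singular value of $\Phi$ is a continuous, positively homogeneous function of $(\Sigma,\Omega,K)$, and it is positive away from the origin. By compactness, it is at least $c\norm{(\Sigma,\Omega,K)}\ge c(s-Cs^2)$. So there is a plane in $\mathcal S_0$ on which $\norm{\Phi(S)}\ge c(s-Cs^2)\norm{S}$. This plane contains a unit matrix $S$ with $\ip{XS}{B}=0$. By~\eqref{eq:perp}, $XS$ is orthogonal to $\cL(X,B)$, and $\norm{XS}\le\norm{X}_2\le2$. Consequently,
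\[
\theta(\cL(X,B),U)\ge\tfrac12\max\{\ip{\xi}{XS}:\xi\in\T_U,\ \norm{\xi}=1\}\ge\tfrac12\bigl(\norm{\Phi(S)}-Cs^2\bigr).
\]
The claim follows when $\bar s$ is small enough.
\end{proof}

\subsection{The parity of the Newton--Schulz update}
An NS step maps each eigenvalue $t$ of $X^\top X-I_p$ to
\[
w_r(t):=(1+t)q_r(t)^2-1 .
\]
By Taylor's theorem, for $t>-1$ there is a $t'$ between $0$ and $t$ with
\begin{equation}\label{eq:taylor}
q_r(t)-(1+t)^{-1/2}=(-1)^r\alpha_r\,t^{r+1}(1+t')^{-r-3/2},\qquad \alpha_r:=4^{-r-1}\binom{2r+2}{r+1}.
\end{equation}
In particular,
\begin{equation}\label{eq:w}
w_r(t)=2(-1)^r\alpha_r\,t^{r+1}+O(t^{r+2}).
\end{equation}
A tangent step $T$ adds the positive semidefinite term $T^\top T$ to $X^\top X$. For even $r$ and $t>0$, the NS error has the same sign, so the two cannot cancel.

\begin{proposition}[even orders]\label{prop:even}
Let $r$ be even, and let $X_{k+1}=X_k+T_k+N_r(X_k)$ with arbitrary $T_k\in\T_{X_k}$. If $\norm{X_0}_2>1$, then there is a finite $\kappa$, depending only on $r$ and $X_0$, such that
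\[
\dist(X_k,\St(p,n))\ge\exp\bigl(-\kappa(r+1)^k\bigr)\qquad\text{for all }k\ge0 .
\]
\end{proposition}

\begin{proof}
By~\eqref{eq:taylor} and~\eqref{eq:w}, $w_r(t)/t^{r+1}$ is a polynomial that is positive on $[0,\infty)$. It is thus bounded below there by some $c>0$. Let $\lambda_k$ be the largest eigenvalue of $X_k^\top X_k-I_p$, with unit eigenvector $v$. Then $X_{k+1}v=q_r(\lambda_k)X_kv+T_kv$. The two terms are orthogonal, since $X_k^\top T_k$ is skew-symmetric. If $\lambda_k>0$, it follows that
\[
\lambda_{k+1}\ge\norm{X_{k+1}v}^2-1\ge w_r(\lambda_k)\ge c\lambda_k^{r+1}.
\]
As $\lambda_0>0$, induction gives $c^{1/r}\lambda_k\ge(c^{1/r}\lambda_0)^{(r+1)^k}$. Finally,
\[
\dist(X_k,\St(p,n))\ge\norm{X_k}_2-1=\sqrt{1+\lambda_k}-1\ge\tfrac13\min\{1,\lambda_k\}.\qedhere
\]
\end{proof}

\section{The tangent component}\label{sec:tangent}
We now construct a tangent component for the unit-step iteration with normal component $N_r$. We first predict $X_\star$, and then select a reachable point near the prediction. In this section, Assumption~\ref{asm} holds and $e:=\norm{X-X_\star}$ is sufficiently small.

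\subsection{A predictor of order $m$}
Let $\Lambda_1^X$ be the field $\Lambda_1$ with $f$ replaced by its Taylor polynomial of degree $m$ at $X$. We apply to it the classical chord iteration~\cite{Traub,OR}, with the SOL operator:
\begin{equation}\label{eq:predictor}
Z^{(0)}:=X,\qquad Z^{(i+1)}:=Z^{(i)}-\cA(X)^{-1}[\Lambda_1^X(Z^{(i)})],\qquad Z(X):=Z^{(m-1)}.
\end{equation}
This uses the derivatives of $f$ at $X$ only.

\begin{lemma}\label{lem:predictor}
We have $Z(X)=X_\star+O(e^m)$.
\end{lemma}

\begin{proof}
We show by induction that $V_i:=Z^{(i)}-X_\star=O(e^{i+1})$ for $0\le i\le m-1$. The case $i=0$ is clear. If the bound holds for some $i\le m-2$, then $Z^{(i)}-X=O(e)$. Taylor's theorem and Proposition~\ref{prop:XGA} give
\[
\Lambda_1^X(Z^{(i)})=\Lambda_1(Z^{(i)})+O(e^m)=\cA(X)[V_i]+O(e\norm{V_i}+e^m).
\]
Since $\cA(X)^{-1}$ is bounded near $X_\star$, we obtain $V_{i+1}=O(e^{i+2})$.
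\end{proof}

\subsection{Two approach paths}
A matrix $Y$ has the form $X+T+N_r(X)$ with $T\in\T_X$ if and only if
\begin{equation}\label{eq:reach}
\sym(X^\top Y)=M_r(X):=X^\top X\,q_r(X^\top X-I_p).
\end{equation}
The amount by which this affine space misses the minimizer is measured by
\[
F(X):=\sym(X^\top X_\star)-M_r(X).
\]
The map $F$ is polynomial. Since $(1+t)q_r(t)=1+t/2+O(t^2)$, we have $F(X_\star)=0$ and $\D F(X_\star)=0$. Hence, for $Y$ and $Y'$ near $X_\star$,
\begin{equation}\label{eq:Flip}
\norm{F(Y)-F(Y')}\le C\max\{\norm{Y-X_\star},\norm{Y'-X_\star}\}\,\norm{Y-Y'} .
\end{equation}

In general $Y=Z(X)$ violates~\eqref{eq:reach}, so the next iterate must differ from the prediction. We choose the difference so that $F$ is small at the next iterate. For small symmetric $p\times p$ matrices $E$, let
\[
\Gamma_{Z,W}(E):=Z\,a(E)+W\,b(E),
\]
with one of the following two choices.
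\begin{itemize}
\item The \emph{vertical path} is available for all $r$ and $n\ge p$. It has $a(t)=1+t/2$, $b=0$, and $W=0$.
\item The \emph{inclined path} is available for odd $r$ and $n\ge2p$. Here $W$ is any point of $\St(p,n)$ with $Z^\top W=0$, and
\[
a(t)=(1+t)q_r(t),\qquad b(t)=t^{(r+1)/2}\sqrt{-(1+t)\,w_r(t)/t^{r+1}} .
\]
By~\eqref{eq:w}, the radicand is a polynomial that is positive at $0$.
\end{itemize}
In both cases $a$ and $b$ are analytic at $0$, with $a(0)=1$, $a'(0)=1/2$, and $b(0)=0$.

\begin{lemma}\label{lem:paths}
On the vertical path, $F(\Gamma_{X_\star,0}(E))=O(\norm{E}^{r+1})$. On the inclined path, $F(\Gamma_{X_\star,W}(E))=0$ for every $W\in\St(p,n)$ with $X_\star^\top W=0$.
\end{lemma}

\begin{proof}
On the vertical path the point is $X_\star P$ with $P=I_p+E/2$. By~\eqref{eq:taylor},
\[
F(X_\star P)=P^2\bigl(P^{-1}-q_r(P^2-I_p)\bigr)=O(\norm{E}^{r+1}).
\]
On the inclined path, $a^2+b^2=(1+t)(1+w_r)-(1+t)w_r=1+t$. Thus $Y=\Gamma_{X_\star,W}(E)$ satisfies $Y^\top Y=I_p+E$, and so $Y^\top X_\star=a(E)=M_r(Y)$.
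\end{proof}

From any point of the inclined path, a single landing step can thus reach $X_\star$ exactly. For $r=1$ we have $b(t)=\frac t2\sqrt{(1+t)(3-t)}$, and the path meets $\St(p,n)$ at an angle of $30^\circ$. It remains to intersect the path through the prediction with the affine space~\eqref{eq:reach}.

\begin{lemma}\label{lem:solve}
Take either path, with $Z=Z(X)$. Let $M$ be symmetric and let $\nu:=\norm{\sym(X^\top Z)-M}$. If $e$ and $\nu$ are sufficiently small, then the iteration
\begin{equation}\label{eq:fixed}
E\leftarrow E-2\bigl(\sym(X^\top\Gamma_{Z,W}(E))-M\bigr),
\end{equation}
started at $0$, converges to a symmetric $E$ with $\sym(X^\top\Gamma_{Z,W}(E))=M$ and $\norm{E}\le4\nu$.
\end{lemma}

\begin{proof}
We have $X^\top Z=I_p+O(e)$ and $X^\top W=(X-Z)^\top W=O(e)$. The power series of $a$ and $b$ give $\D a(E)[H]=H/2+O(\norm{E}\norm{H})$ and $\D b(E)[H]=O(\norm{H})$. On the ball $\norm{E}\le4\nu$, the derivative of the map~\eqref{eq:fixed} therefore has norm $O(e+\nu)$, which is at most $1/2$. The image of $0$ has norm $2\nu$. Hence the map is a contraction of this ball into itself.
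\end{proof}

\section{The optimal order of landing methods}\label{sec:order}
We first assemble a method of order $\rho_m$ and then prove that this order cannot be exceeded.

\subsection{A higher-order landing method and its local convergence}

\begin{algorithm}[higher-order landing]\label{alg}
Fix $m\ge2$, $r\ge1$, and an available path. Given $X_0$, repeat for $k=0,1,\dots$:
\begin{enumerate}
\item Compute $Z_k=Z(X_k)$ by~\eqref{eq:predictor}, and choose $W_k$ as the path requires.
\item Let $E_k$ be the limit of~\eqref{eq:fixed} with $(X,Z,W)=(X_k,Z_k,W_k)$ and $M=M_r(X_k)$.
\item Set $T_k=\Gamma_{Z_k,W_k}(E_k)-X_k-N_r(X_k)$ and $X_{k+1}=X_k+T_k+N_r(X_k)$.
\end{enumerate}
If step 1 or 2 is undefined, use $T_k=0$.
\end{algorithm}

By~\eqref{eq:reach}, $T_k\in\T_{X_k}$. With any Borel rule for $W_k$, this is a landing method of degree $m$ that uses unit steps and needs no memory. For $m=2$ and $r=1$, the prediction $Z_k$ is the SOL iterate, so $E_k=0$ and the method is SOL.

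\begin{theorem}[attained order]\label{thm:upper}
Suppose that Assumption~\ref{asm} holds. Let $\rho:=\min\{\rho_m,r+1\}$ for the vertical path, and let $\rho:=\rho_m$ for the inclined path ($r$ odd, $n\ge2p$). For every $X_0$ sufficiently close to $X_\star$, the iterates of Algorithm~\ref{alg} satisfy
\[
\norm{X_k-X_\star}\le2^{-\rho^k}\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
Set $u_0:=e_0$ and $u_{k+1}:=\norm{E_k}+e_k^m$. By Lemma~\ref{lem:predictor},
\[
\sym(X_k^\top Z_k)-M_r(X_k)=F(X_k)+O(e_k^m),
\]
and $F(X_k)=O(e_k^2)$ by~\eqref{eq:Flip}. If $e_k$ is small, Lemma~\ref{lem:solve} applies and yields
\begin{equation}\label{eq:u}
u_{k+1}\le C\bigl(\norm{F(X_k)}+e_k^m\bigr)=O(e_k^2),\qquad e_{k+1}\le Cu_{k+1}.
\end{equation}
So for small $e_0$, steps 1 and 2 are always defined, $e_{k+1}\le e_k/2$, and $u_k\le1$.

We compare $X_{k+1}$ with a point on the exact path. For the vertical path, let $\widetilde W=0$. For the inclined path, let $\widetilde W$ be the polar factor of $(I_n-X_\star X_\star^\top)W_k$, which satisfies $X_\star^\top\widetilde W=0$. Since $X_\star^\top W_k=(X_\star-Z_k)^\top W_k=O(e_k^m)$, we have $\widetilde W=W_k+O(e_k^m)$. In both cases, $\widetilde X:=\Gamma_{X_\star,\widetilde W}(E_k)$ is within $O(e_k^m)$ of $X_{k+1}$ and within $O(u_{k+1})$ of $X_\star$. By~\eqref{eq:Flip},
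\[
\norm{F(X_{k+1})}\le\norm{F(\widetilde X)}+Cu_{k+1}e_k^m .
\]
Lemma~\ref{lem:paths} gives $\norm{F(\widetilde X)}\le Cu_{k+1}^\rho$ for either path. As $2\le\rho\le m$, it follows from~\eqref{eq:u} that, for some $C_0\ge1$ and all $k\ge0$,
\[
u_{k+2}\le C_0\bigl(u_{k+1}u_k^m+u_{k+1}^\rho\bigr),\qquad e_k\le C_0u_k .
\]
Hence $v_k:=2C_0u_k$ satisfies $e_k\le v_k$ and $v_{k+2}\le\frac12(v_{k+1}v_k^m+v_{k+1}^\rho)$. For small $e_0$, the bound $v_k\le2^{-\rho^k}$ holds for $k=0,1$. It extends to all $k$ by induction, because $\rho+m\ge\rho^2$.
\end{proof}

\begin{remark}
An iteration along the vertical path requires $m-1$ solves with the SOL operator and one $p\times p$ Lyapunov equation for $E_k$. The inclined path also requires the frame $W_k$, which costs an orthogonalization. Its purpose is to establish what the form $T+N_r$ permits, and we make no claim about its running time.
\end{remark}

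\subsection{A random family of hard objectives}
Following the classical idea behind oracle bounds~\cite{BWW,Woz}, we move the minimizer by perturbations that earlier evaluations cannot detect. We place one random perturbation at every scale, so that the same distribution is hard for all methods.

Fix $U_0\in\St(p,n)$. For skew-symmetric $A\in\R^{n\times n}$, the Cayley transform gives a point
\[
\varphi(A):=(I_n-A)^{-1}(I_n+A)U_0\in\St(p,n),\qquad \D\varphi(A)[H]=2(I_n-A)^{-1}H(I_n-A)^{-1}U_0 .
\]
Since $\norm{(I_n-A)^{-1}}_2\le1$, the map $\varphi$ is $2$-Lipschitz. Let $\Xi_0,\Xi_1,\dots$ be skew-symmetric $n\times n$ matrices whose entries above the diagonal are all independent and uniform on $[-1,1]$. For a constant $0<\gamma\le1/(16n)$, set
\[
R_j:=4^{-j},\qquad\delta_j:=\gamma R_j^m,\qquad A_j:=\sum_{i<j}\delta_i\Xi_i,\qquad U_j:=\varphi(A_j),\qquad X_\star:=\varphi(A_\infty).
\]
Then $\norm{A_\infty}\le1$, and $\norm{U_l-U_j}\le4n\delta_j\le R_j/4$ for all $l\ge j$. The closed balls $\cK_j:=\{X:\norm{X-U_j}\le R_j\}$ therefore satisfy
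\begin{equation}\label{eq:nested}
\cK_{j+1}\subset\{X:\norm{X-U_j}\le R_j/2\},\qquad\bigcap_{j\ge0}\cK_j=\{X_\star\}.
\end{equation}
Fix a $C^\infty$ function $\chi$ on $\R^{n\times p}$ with $\chi(X)=1$ for $\norm{X}\le3/4$ and $\chi(X)=0$ for $\norm{X}\ge1$. Define
\begin{equation}\label{eq:hard}
f(X):=\tfrac12\norm{X-U_0}^2+\sum_{j\ge0}g_j(X),\qquad g_j(X):=\chi\Bigl(\frac{X-U_j}{R_j}\Bigr)\ip{U_j-U_{j+1}}{X-U_j}.
\end{equation}

\begin{lemma}[regularity]\label{lem:regular}
There is a $\gamma$, depending only on $n,p,m$, such that every realization of $f$ is $m$ times continuously differentiable, $\D^mf$ is $1$-Lipschitz, and all eigenvalues of $\nabla^2f$ lie in $[1/2,3/2]$. Moreover, $X_\star$ is the unique global minimizer of~\eqref{eq:problem}, and Assumption~\ref{asm} holds.
\end{lemma}

\begin{proof}
By the Leibniz rule, $\norm{\D^lg_j}\le C\delta_jR_j^{1-l}=C\gamma R_j^{m+1-l}$ everywhere for $0\le l\le m+1$, with $C$ independent of $\gamma$. The series and its first $m$ derivatives thus converge uniformly, and $\norm{\nabla^2f-\mathrm{Id}}\le C\gamma$.

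By~\eqref{eq:nested}, $g_j$ is affine near $\cK_{j+1}$, so $\D^{m+1}g_j$ vanishes outside $\cK_j\setminus\cK_{j+1}$. These sets are disjoint. Hence every partial sum has a $C\gamma$-Lipschitz $m$-th derivative, and so does $f$. A small $\gamma$ gives the stated bounds.

Finally, $\nabla f(X_\star)=X_\star-U_0+\sum_j(U_j-U_{j+1})=0$. The feasible point $X_\star$ is thus the minimizer of the strongly convex function $f$. As a quadratic form, the Riemannian Hessian at $X_\star$ is the restriction of $\nabla^2f(X_\star)$ to $\T_{X_\star}$, which is positive definite.
\end{proof}

We fix this $\gamma$ from now on. The next lemma says that a subspace chosen without knowledge of $\Xi_j,\Xi_{j+1},\dots$ is likely to miss $X_\star$ by a multiple of $\delta_j$ times its tilt. Its proof uses a standard estimate for logarithmic derivatives.

\begin{lemma}[anticoncentration]\label{lem:anti}
Fix $j\ge0$, the values of $\Xi_0,\dots,\Xi_{j-1}$, and a linear subspace $\cL\subset\R^{n\times p}$. Then, for all $\tau>0$,
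\[
\Prob\bigl(\dist(X_\star,\cL)<\tau\,\delta_j\,\theta(\cL,X_\star)\bigr)\le4n^6p\,\tau .
\]
\end{lemma}

\begin{proof}
Let $\psi(A)$ be the orthogonal projection of $\varphi(A)$ onto $\cL^\perp$, so that $\dist(X_\star,\cL)=\norm{\psi(A_\infty)}$. Let $(H_\beta)$ be the basis of the skew-symmetric matrices whose elements have a single nonzero entry above the diagonal, equal to $1$.

Fix an entry $\psi_\alpha$ of $\psi$ and an index $\beta$. Condition on all random entries except the coefficient $t$ of $H_\beta$ in $\Xi_j$. By Cramer's rule, $u(t):=\psi_\alpha(A_\infty)$ is a quotient of polynomials of degree at most $n$, whose denominator has no real zero. Also, $u'(t)=\delta_j\D\psi_\alpha(A_\infty)[H_\beta]$. We claim that, for $\sigma>0$,
\begin{equation}\label{eq:logder}
\Prob\bigl(|u(t)|<\sigma|u'(t)|\bigr)\le4n^2\sigma .
\end{equation}
If $u\equiv0$, the event is empty. Otherwise $u'/u$ is a sum of at most $2n$ terms $\pm1/(t-z)$, where $z$ runs over the complex zeros and poles of $u$. The event then forces $|t-z|<2n\sigma$ for one of them. This confines $t$ to a set of length at most $8n^2\sigma$, which proves~\eqref{eq:logder}.

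There are at most $n^3p/2$ pairs $(\alpha,\beta)$. So, outside an event of probability at most $2n^5p\,\sigma$,
\begin{equation}\label{eq:good}
\norm{\psi(A_\infty)}\ge\sigma\delta_j\norm{\D\psi(A_\infty)[H_\beta]}\qquad\text{for all }\beta .
\end{equation}
Let $\xi\in\T_{X_\star}$ have unit norm. The matrices
\[
\Omega:=\xi X_\star^\top-X_\star\xi^\top-X_\star(X_\star^\top\xi)X_\star^\top,\qquad H:=\tfrac12(I_n-A_\infty)\,\Omega\,(I_n+A_\infty)
\]
are skew-symmetric, and $\D\varphi(A_\infty)[H]=\Omega X_\star=\xi$. Since $\norm{I_n\pm A_\infty}_2\le\sqrt2$, we have $\norm{H}\le\norm{\Omega}\le3$. The absolute values of the coefficients of $H$ in the basis $(H_\beta)$ thus sum to at most $2n$. Under~\eqref{eq:good},
\[
\dist(\xi,\cL)=\norm{\D\psi(A_\infty)[H]}\le\frac{2n}{\sigma\delta_j}\dist(X_\star,\cL).
\]
Maximizing over $\xi$ and taking $\sigma=2n\tau$ completes the proof.
\end{proof}

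\subsection{The order barrier}
We can now prove the main result.

\begin{theorem}[order barrier]\label{thm:lower}
Let $3\le p\le n$ and $m\ge2$, and let $f$ be the random objective~\eqref{eq:hard}. There is a constant $C$, depending only on $n,p,m$, with the following property. For every landing method of degree $m$ and every fixed $X_0\in\R^{n\times p}$, there is a random variable $\kappa\ge0$ with $\mathbb E\,\kappa\le C$ such that, almost surely,
\[
\norm{X_k-X_\star}\ge\exp\bigl(-\kappa\,\rho_m^{\,k}\bigr)\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
Write $\cL_k:=\cL(X_k,B_k)$ and
\[
s_k:=\dist(X_\star,\R X_k)\le e_k,\qquad\mu_k:=\min\{1,s_0,\dots,s_k\},\qquad\mu_{-1}:=1 .
\]

\emph{Step 1: what is known before the evaluation at $X_k$.} Let
\[
j_k:=\inf\{j\ge0:X_i\notin\cK_j\text{ for all }i<k\}.
\]
By~\eqref{eq:nested}, $j_k$ is finite if $\mu_{k-1}>0$. If $1\le j_k<\infty$, then $\cK_{j_k-1}$ contains both $X_\star$ and some $X_i$ with $i<k$. Hence $\mu_{k-1}\le2R_{j_k-1}=8R_{j_k}$. The inequality $\mu_{k-1}\le 8R_{j_k}$ is trivial if $j_k=0$. Therefore, whenever $j_k$ is finite,
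\begin{equation}\label{eq:delta}
\delta_{j_k}\ge c\,\mu_{k-1}^m .
\end{equation}

Let $\cF_j$ be the $\sigma$-algebra generated by the seed and by $\Xi_0,\dots,\Xi_{j-1}$. Let $f_j$ be the function~\eqref{eq:hard} with only the terms $g_0,\dots,g_{j-1}$ retained in the sum. Both $f_j$ and $\cK_j$ are determined by $\cF_j$, and $f=f_j$ on the open complement of $\cK_j$. The runs of the method on $f$ and on $f_j$, with the same seed, thus produce the same pairs $(X_i,B_i)$ up to and including the first index $i$ with $X_i\in\cK_j$. It follows that $\{j_k\le j\}\in\cF_j$, and that on this event $(X_k,B_k)$ agrees with an $\cF_j$-measurable pair.

Let $\cL$ be either $\cL_k$ or $\R X_k$. We apply Lemma~\ref{lem:anti} conditionally on $\cF_j$, on the event $\{j_k=j\}$, and sum over $j$. This gives
\begin{equation}\label{eq:stopped}
\Prob\bigl(j_k<\infty,\ \dist(X_\star,\cL)<\tau\,\delta_{j_k}\theta(\cL,X_\star)\bigr)\le C\tau\qquad\text{for all }\tau>0 .
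\end{equation}
Note that $\theta(\R X_k,X_\star)=1$, because $\T_{X_\star}$ contains a unit vector orthogonal to $X_k$.

\emph{Step 2: the delayed recursion.} As $j_0=0$, the bound~\eqref{eq:stopped} gives $\Prob(s_0<\tau)\le C\tau$. In particular, $\mu_0>0$ almost surely. Suppose that $\mu_k>0$ almost surely, so that $j_k$ and $j_{k+1}$ are finite. Since $\cL_k$ is a linear subspace containing $X_{k+1}$, we have $s_{k+1}\ge\dist(X_\star,\cL_k)$. We use~\eqref{eq:delta} and~\eqref{eq:stopped} for $\cL_k$ at index $k$, and for $\R X_{k+1}$ at index $k+1$. Outside an event of probability at most $C\tau$, we obtain both
\[
s_{k+1}\ge c\,\tau\,\mu_{k-1}^m\,\theta(\cL_k,X_\star)\qquad\text{and}\qquad s_{k+1}\ge c\,\tau\,\mu_k^m .
\]
If $s_k\le\bar s$, then $\theta(\cL_k,X_\star)\ge cs_k\ge c\mu_k$ by Proposition~\ref{prop:tilt}, and we use the first inequality. If $s_k>\bar s$, then $\mu_k\ge\bar s\mu_{k-1}$, so $\mu_k^m\ge\bar s^{\,m}\mu_k\mu_{k-1}^m$, and we use the second. In both cases $s_{k+1}\ge c\tau\mu_k\mu_{k-1}^m$. After rescaling $\tau$,
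\begin{equation}\label{eq:recursion}
\Prob\bigl(s_{k+1}<\tau\,\mu_k\,\mu_{k-1}^m\bigr)\le C\tau\qquad\text{for all }\tau>0,
\end{equation}
with $C$ independent of $k$. Hence $\mu_{k+1}>0$ almost surely, and~\eqref{eq:recursion} holds for all $k\ge0$ by induction.

\emph{Step 3: solving the recursion.} Set $\ell_k:=-\log\mu_k\ge0$, $\zeta_0:=\ell_0$, and
\[
\zeta_{k+1}:=\max\bigl\{0,\ \log(\mu_k\mu_{k-1}^m/s_{k+1})\bigr\}.
\]
Step 2 shows that $\Prob(\zeta_k>z)\le C\exp(-z)$ for $z>0$, so $\mathbb E\,\zeta_k\le C$ uniformly in $k$. Moreover,
\[
\ell_{k+1}=\max\{\ell_k,-\log s_{k+1}\}\le\ell_k+m\ell_{k-1}+\zeta_{k+1}.
\]
Since $\rho_m^2=\rho_m+m$ and $\ell_{-1}=0$, induction gives $\ell_k\le\rho_m^{\,k}\sum_{i\le k}\rho_m^{-i}\zeta_i$. The variable $\kappa:=\sum_{i\ge0}\rho_m^{-i}\zeta_i$ satisfies $\mathbb E\,\kappa\le C$, and $e_k\ge\mu_k\ge\exp(-\kappa\rho_m^{\,k})$ for all $k$.
\end{proof}

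By Markov's inequality, with probability at least $1/2$ the method needs at least $\log\log(1/\epsilon)/\log\rho_m-C$ iterations to reach an error $\epsilon\in(0,1)$. Once the iterates are near $X_\star$, Theorem~\ref{thm:upper} matches this count up to an additive constant.

\begin{corollary}[optimal orders]\label{cor:optimal}
Let $3\le p\le n$ and $m\ge2$. The optimal order of landing methods of degree $m$ is $\rho_m$. For the subclass $X_{k+1}=X_k+T_k+N_r(X_k)$ with $T_k\in\T_{X_k}$ and a fixed $r$, the optimal order is
\[
\begin{cases}
\min\{\rho_m,r+1\}&\text{if $r$ is even},\\
\rho_m&\text{if $r$ is odd, and either $n\ge2p$ or $r(r+1)\ge m$}.
\end{cases}
\]
Each of these orders is attained by Algorithm~\ref{alg}.
\end{corollary}

\begin{proof}
Fix a method, and apply Theorem~\ref{thm:lower} to each $X_0$ in a countable dense subset of $\R^{n\times p}$. By Fubini's theorem, there is a realization of $f$ for which $\kappa$ is finite, almost surely in the seed, for all these $X_0$. This $f$ satisfies Assumption~\ref{asm} by Lemma~\ref{lem:regular}, and every neighborhood of its minimizer contains such an $X_0$. So no order above $\rho_m$ is attained.

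Every neighborhood of $X_\star$ also contains points with $\norm{X_0}_2>1$. For even $r$, Proposition~\ref{prop:even} therefore excludes orders above $r+1$ in the subclass. Attainment follows from Theorem~\ref{thm:upper}, since $r+1\ge\rho_m$ is equivalent to $r(r+1)\ge m$.
\end{proof}

\begin{remark}
The barrier is a worst-case statement over the class of Assumption~\ref{asm}. The objectives~\eqref{eq:hard} are $C^\infty$ away from $X_\star$, and the proof is unchanged if the oracle returns derivatives of all orders there. We make no claim about the best order on analytic objectives, for which a method with memory may learn more from past evaluations.
\end{remark}

\subsection{Comparison with feasible and alternating methods}
The loss of order comes from evaluating the normal component before the tangent step is taken. It disappears when the two are applied in sequence.

\begin{proposition}\label{prop:alternating}
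Suppose that Assumption~\ref{asm} holds and that $e=\norm{X-X_\star}$ is sufficiently small. The polar factor of $Z(X)$ equals $X_\star+O(e^m)$. Moreover, there is a $T\in\T_X$, computed from the first $m$ derivatives of $f$ at $X$, such that
\[
X+T+N_{m-1}(X+T)=X_\star+O(e^m).
\]
Hence a feasible method and an alternating method both attain order $m$.
\end{proposition}

\begin{proof}
The polar factor is smooth near $X_\star$ and fixes $X_\star$, so the first claim follows from Lemma~\ref{lem:predictor}. For the second, apply Lemma~\ref{lem:solve} to the vertical path with $M=X^\top X$, for which $\nu=O(e)$. We obtain a symmetric $P=I_p+O(e)$ such that $T:=Z(X)P-X$ lies in $\T_X$. Then $X+T=X_\star P+O(e^m)$. The map $Y\mapsto Y+N_{m-1}(Y)$ is polynomial, and by~\eqref{eq:taylor} it sends $X_\star P$ to $X_\star Pq_{m-1}(P^2-I_p)=X_\star+O(e^m)$.
\end{proof}

\section{Conclusions and perspectives}\label{sec:conclusion}
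For $p\ge3$ and the problems of Assumption~\ref{asm}, the optimal order of landing methods of degree $m$ is $(1+\sqrt{1+4m})/2$. The quadratic rate of~\cite{XGA} is thus optimal for objectives with a Lipschitz Hessian. Higher orders are possible, but order $r+1$ takes $r(r+1)$ derivatives. Relative to the alternating method of Proposition~\ref{prop:alternating}, the leading term of the iteration count grows by the factor $\log m/\log\rho_m$. This factor equals $1$ at $m=2$ and tends to $2$ as $m\to\infty$.

Two cases remain open. The first is $p=2$, where the proof of Proposition~\ref{prop:tilt} does not apply. Some restriction on $p$ is necessary, since for $p=1$ and $X\ne0$ the subspace~\eqref{eq:L} is the whole space. The second is the unit-step iteration with odd $r$, $r(r+1)<m$, and $3\le p\le n<2p$. There the inclined path is unavailable, and our results place the optimal order between $r+1$ and $\rho_m$.

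\end{document}
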